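\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\usepackage[headings]{fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Group cuts and Gomory mixed-integer cuts]
{How Many Gomory Mixed-Integer Cuts\\ Is a Multi-Row Group Cut Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cut-generating functions for Gomory and Johnson's infinite group problem have
been studied in the hope that they lead far beyond the single-row Gomory
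mixed-integer (GMI) cut. We bound the number of cuts that they can save.
Consider a $k$-row cut with $\ell$ integer columns, any number of continuous
columns, and rational data of encoding length $L$, generated by a subadditive
piecewise linear function with $N$ pieces. We prove that this cut, with its
right-hand side lowered by $\varepsilon$, follows from
$2^{\mathrm{poly}(k+\log N\ell)}\,\mathrm{poly}(L,\log(1/\varepsilon))$
successive GMI cuts, each taken from a linear combination of the current
constraints. For a fixed or polylogarithmic number of rows this is
quasi-polynomial. No branching, additional variables or bounds on the variables
are needed, and the breakpoints of the function are arbitrary. The loss
$\varepsilon$ is unavoidable in general, but it disappears for pure integer cuts
and in proofs of infeasibility. For fixed $k$ and Lipschitz functions, piecewise
linear or not, we obtain a bound that is polynomial in $L$ and quasi-polynomial
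in $\ell$, $1/\varepsilon$ and the Lipschitz constant. The proofs rest on a
structure theorem: the validity of a group cut can be established by inspecting
only $\mathrm{poly}(k+\log N\ell)$ adaptively chosen integer linear forms.
\end{abstract}

\maketitle

\section{Introduction}

The Gomory mixed-integer (GMI) cut \cite{Go60} is generated from one row by one
very simple function. The infinite group problem of Gomory and Johnson
\cite{GJ,Jo} supplies a large stock of other functions, for one row and for
several. The survey by Basu, Hildebrand and K\"oppe \cite{BHK} presents this
theory and records the expectation behind it: multi-row functions should give
cutting planes that markedly improve on those in use \cite[Remark~1.1]{BHK}.

One group cut can be much stronger than one GMI cut. But a cutting-plane method
adds cuts in sequence, so to judge this expectation one has to know how many GMI
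cuts it takes to replace a group cut. We show that the number is at most
quasi-polynomial for every piecewise linear minimal function, provided that the
data are rational, the number of rows is at most polylogarithmic, and an
exponentially small loss in the right-hand side is accepted.

\subsection{Group cuts and split cuts}

Throughout, polyhedra and affine functions are rational, and so are the
tolerances $\varepsilon,\eta,\tau$. Logarithms are to base~$2$. We consider a
polyhedron $Q\subseteq\R^n$ in which some of the coordinates are integer
variables. An \emph{integer form} is an affine function of the integer variables
with integer coefficients and integer constant term. A \emph{$k$-row relaxation}
of $Q$ is a system
\begin{equation}\label{eq:rows}
 \sum_{i=1}^m r^i s_i+\sum_{j=1}^{\ell}p^j y_j=f+w,\qquad s\ge0,\quad y\ge0,
\end{equation}
that holds on $Q$. Here $r^i,p^j,f\in\Q^k$, the $s_i$ are affine functions, and
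$y_1,\dots,y_\ell,w_1,\dots,w_k$ are integer forms. The standard example consists
of $k$ rows of a simplex tableau whose basic variables are integer. By adding a
zero column we may assume $\ell\ge1$.

Call $\pi\colon\R^k\to\R_+$ a \emph{group function} if it is subadditive and
periodic modulo $\Z^k$, with $\pi(0)=0$ and $\pi(f)\ge1$. Every minimal valid
function, hence every extreme function and every facet, is a group function
\cite{GJ}, \cite[section~2.2]{BHK}. A \emph{group cut} generated by $\pi$ is an
inequality
\begin{equation}\label{eq:cut}
 t:=\sum_{i=1}^m\psi_i s_i+\sum_{j=1}^{\ell}\pi_j y_j\ \ge\ 1
\end{equation}
with rational coefficients such that $\pi_j\ge\pi(p^j)$ and
$\mu\psi_i\ge\pi(\mu r^i)$ for all $\mu>0$. We write $L$ for the total encoding
length of $f$ and all $r^i,p^j,\psi_i,\pi_j$. The function $\pi$ itself enters our
bounds only through the following parameter.

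\begin{definition}\label{def:pieces}
The function $\pi$ \emph{has $N$ pieces} if the part of its epigraph above
$[0,1]^k$ is a union of $N$ convex sets. More generally, for $\tau\ge0$, it
\emph{has $N$ pieces up to $\tau$} if that part is covered by $N$ convex subsets
of $\epi(\pi-\tau)$. In both cases we put
\[
 \kappa:=k+\log(2N\ell).
\]
\end{definition}

Suppose that $\pi$ is piecewise linear in the sense of \cite[section~3.1]{BHK},
continuous or not, and that $N$ faces of its polyhedral complex meet the unit
cube. Then $\pi$ has $N$ pieces. The complex need not be rational.

A \emph{split set} is a set $\{x: 0<u(x)<1\}$, where $u$ is an integer form. A
\emph{split cut} for $Q$ is a linear inequality that holds at all points of $Q$
outside some split set \cite{CKS}. An inequality is \emph{derived from $Q$ with
$C$ split cuts} if it is valid after at most $C$ split cuts have been added, each
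for the polyhedron left by the earlier ones. Every split cut is implied by the
current constraints and one GMI cut, taken from a single linear combination of
these constraints written with slack variables \cite{NW}, \cite[chapter~5]{CCZ}.
Our bounds on the number of split cuts are therefore bounds on the number of GMI
cuts.

\subsection{Main results}

All implied constants are absolute, and $0<\varepsilon\le\frac12$.

\begin{theorem}[Simulation theorem]\label{thm:main}
Let \eqref{eq:cut} be a group cut for $Q$ generated by a group function with $N$
pieces. Then $t\ge1-\varepsilon$ can be derived from $Q$ with
\[
 2^{O(\kappa^{11})}\bigl(L+\log(1/\varepsilon)\bigr)^{O(1)}
\]
split cuts. If $m=0$, then $t\ge1$ can be derived with
$2^{O(\kappa^{11})}L^{O(1)}$ split cuts.
\end{theorem}

Because the dependence on the accuracy is polylogarithmic, the theorem can be
applied to a whole sequence of cuts. A \emph{group-cut proof} of an inequality
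$h\ge0$ is a sequence $Q_0\supseteq\dots\supseteq Q_e$ in which $Q_i$ arises by
adding a group cut for $Q_{i-1}$, and $h\ge0$ holds on $Q_e$. The case
$h\equiv-1$ is a proof of infeasibility. The \emph{size} of the proof is the total
encoding length of $Q_0$, of $h$, and of all data and affine functions in
\eqref{eq:rows} and \eqref{eq:cut} over all steps.

\begin{theorem}\label{thm:proofs}
Suppose that $h\ge0$ has a group-cut proof of size $\Sigma$ from $Q_0$, in which
every cut uses at most $k$ rows and a function with at most $N$ pieces. Put
$\bar\kappa=k+\log(2N\Sigma)$. Then $h\ge-\varepsilon$ can be derived from $Q_0$
with $2^{O(\bar\kappa^{11})}(\log(1/\varepsilon))^{O(1)}$ split cuts. If $h$
involves no continuous variable, in particular for a proof of infeasibility, then
$h\ge0$ can be derived with $2^{O(\bar\kappa^{11})}$ split cuts.
\end{theorem}

Not all extreme functions are piecewise linear \cite{BCCZ}. However, by Johnson's
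characterization \cite{Jo}, \cite[chapter~6]{CCZ}, every minimal cut-generating
pair $(\psi,\pi)$ with $\pi\ge0$ has a Lipschitz function $\pi$. The next theorem
applies to all these pairs, with a weaker dependence on $\varepsilon$.

\begin{theorem}\label{thm:lipschitz}
Let \eqref{eq:cut} be a group cut for $Q$ generated by a group function with
Lipschitz constant $\Gamma\ge1$ in the maximum norm. Then $t\ge1-\varepsilon$ can
be derived from $Q$ with
$2^{O((k\log(2k\ell\Gamma/\varepsilon))^{11})}L^{O(1)}$ split cuts.
\end{theorem}

\begin{remark}
These theorems count cuts. We do not bound the encoding length of the split cuts
or the time needed to find them, and the rows they come from need not be simplex
tableau rows. We have not tried to optimize the exponent $11$. The theorems limit
the asymptotic advantage of group cuts and do not assess their value on instances
of practical size.
\end{remark}

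\subsection{Approaches to comparing group cuts with split cuts}

Earlier comparisons fall into four groups.

\begin{enumerate}
\item \textbf{Experiments.} Fischetti and Saturni \cite{FS} and Dash and
G\"unl\"uk \cite{DG} found that on many benchmark instances, single-row group cuts
add little to GMI cuts.

\item \textbf{Rank and convergence.} Some two-row cuts have infinite split rank
\cite{CKS,DL,BCM}. Iterated split closures nevertheless converge to the
mixed-integer hull, as shown by Owen and Mehrotra \cite{OM} and Del Pia and
Weismantel \cite{DPW}. Bhardwaj and Narayanan \cite{BN2} recently proved a
polynomial bound on the split rank of integer hulls. A round of the split closure
may contain exponentially many cuts, so such results do not yield short
derivations.

\item \textbf{Fixed dimension.} Cook, Coullard and Tur\'an \cite{CCT} bounded the
length of cutting-plane proofs by means of the flatness theorem. Polynomial split
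derivations for pure integer programs were obtained in the plane by Basu,
Conforti, Di Summa and Jiang \cite{BCDJ}, and in every fixed dimension by Bhardwaj
and Narayanan \cite{BN1}. The latter paper is the closest to ours. It also
derives, in polynomial time, the cuts for a pure integer polytope that are
certified by a planar lattice-free set. Our Theorem~\ref{thm:lattice} is an
approximate, mixed-integer counterpart of this result for lattice-free sets of any
dimension, and like \cite{BN1} it uses flatness and improves a bound by a constant
factor in each pass. Its bound is exponential in the dimension. A group cut
involves $k+\ell$ integer forms, so a direct application is too expensive.

\item \textbf{Turning branching into cutting.} Dadush and Tiwari \cite{DT} and
Fleming et al.\ \cite{Fl} convert branching proofs into Chv\'atal--Gomory proofs,
and Gl\"aser and Pfetsch \cite{GP} convert them into monotone real circuits. The
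conversions into cuts concern infeasible pure integer polytopes, and their cost
depends on the number of values that the branching forms can take. In our setting
there are continuous variables, and the forms can take exponentially or infinitely
many values.
\end{enumerate}

The main new ingredient is Theorem~\ref{thm:structure}, which lowers the dimension
from $k+\ell$ to a polynomial in $\kappa$. It connects the two approaches that are
contrasted in \cite[section~1.2]{BHK}: after a shallow branching, a group cut is a
lattice-free cut of low dimension. Its proof borrows two known devices, the
pigeonhole principle for subset sums \cite{Go69,ES} and the sampling lemma of
Clarkson \cite{Cl} and G\"artner and Welzl \cite{GW}.

\subsection{Outline of the paper}

Section~\ref{s:roadmap} gives a roadmap and two standard tools.
Section~\ref{s:structure} proves the structure theorem. Section~\ref{s:cost},
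which is independent of it, develops rules for building split derivations.
Section~\ref{s:simulation} combines the two and proves
Theorems~\ref{thm:main}--\ref{thm:lipschitz}. Section~\ref{s:limits} discusses
lower bounds and open questions.

\section{A roadmap and two standard tools}\label{s:roadmap}

\subsection{A roadmap for the simulation}

The cut \eqref{eq:cut} is valid because
\begin{equation}\label{eq:subadd}
 \pi\Bigl(\sum_j p^jy_j\Bigr)\le\sum_j\pi_jy_j
\end{equation}
for all $y\in\Z^\ell_+$. We ask how much of the integrality of $y$ is needed here.
Translate each point $(p^j,\pi_j)$ by an integer vector so that it lies above the
unit cube, and sort the columns by the piece into which they fall. By convexity,
\eqref{eq:subadd} holds for a real $y\ge0$ if the total weight on each piece and
the weighted sum of the translations are integral. This uses $N+k$ forms, which is
still too many. We proceed as follows.

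\begin{enumerate}
\item (Dimension reduction.) We show that $\kappa^{O(1)}$ forms suffice if they
are chosen adaptively. The adaptive choices only compare sums of the $y_j$ with
small integers.
\item (Gluing.) Such a sum may be unbounded above, but it is nonnegative. We show
that split cuts can imitate a case distinction on an affine function when the two
cases overlap and the function is bounded on one side.
\item (Lattice-free sets.) In each remaining case, the points that violate the cut
project to a lattice-free set of dimension $\kappa^{O(1)}$. Further case
distinctions of the same kind divide it into parts that lie in split sets.
\end{enumerate}

\subsection{Flatness and stability}

\begin{theorem}[Flatness theorem; see \cite{KL}]\label{thm:flat}
For every $r\ge1$ there is a positive integer $\omega=O(r^2)$ with the following
property. If $1\le r'\le r$ and a full-dimensional polyhedron in $\R^{r'}$
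contains no integer point, then for some primitive $b\in\Z^{r'}$ the values of
$b\cdot x$ on the polyhedron lie in an interval of length $\omega$.
\end{theorem}

The theorem is usually stated for bounded sets. The unbounded case follows by
exhausting the polyhedron with polytopes that contain a fixed ball, since this
leaves only finitely many candidates for~$b$.

Distances are measured in the maximum norm. A system of linear constraints holds
\emph{up to $\eta$} if each constraint is violated by at most $\eta$.

\begin{lemma}[Stability]\label{lem:stable}
Let $Ax\le b$ be a system, $u$ a vector of $r\ge0$ integer forms, and $t$ an
affine function, of total encoding length $L'$. Let $\beta\in\R$, and suppose that
$t(x)\ge\beta$ whenever $Ax\le b$ and $u(x)\in\Z^r$. There is an integer
$M=2^{\mathrm{poly}(L')}$ such that the following holds for $0<\eta\le1/M$. If $x$
satisfies $Ax\le b$ up to $\eta$ and $u(x)$ is within $\eta$ of $\Z^r$, then
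$t(x)\ge\beta-M\eta$.
\end{lemma}

\begin{proof}
Let $z\in\Z^r$ be within $\eta$ of $u(x)$. Write the system
$A\xi\le b$, $u(\xi)=z$ as $A'\xi\le b'$; the point $x$ satisfies it up to $\eta$.
The matrix $A'$ does not depend on $z$, and $b'$ has a common denominator
$q\le2^{L'}$. The vertices and primitive integral extreme rays $\mu$ used below
belong to polyhedra that do not depend on $z$, so
$\|\mu\|_1\le2^{\mathrm{poly}(L')}$ \cite[chapter~10]{Sch}.

If $A'\xi\le b'$ were infeasible, some extreme ray of $\{\mu\ge0:\mu A'=0\}$ would
have $\mu b'\le-1/q$. But $0=\mu A'x\le\mu b'+\eta\|\mu\|_1$, which is impossible
for $M$ large enough. So the system is feasible, and the minimum of $t$ over it is
at least $\beta$. An optimal vertex $\mu$ of the dual polyhedron
$\{\mu\ge0:\mu A'=-\nabla t\}$ gives
$t(x)\ge\beta+\mu(b'-A'x)\ge\beta-\eta\|\mu\|_1$.
\end{proof}

\section{Subadditivity for fractional combinations}\label{s:structure}

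For $G\subseteq[\ell]=\{1,\dots,\ell\}$ we write $y(G)=\sum_{j\in G}y_j$.

\begin{theorem}[Structure theorem]\label{thm:structure}
Let $\pi$ be a group function with $N$ pieces up to $\tau$, and let
$\pi_j\ge\pi(p^j)$ for $j\in[\ell]$. There are integers $D=O(\kappa^{10})$ and
$J=O(\kappa^5)$ and a binary tree of depth at most $D$ with the following
properties.
\begin{enumerate}[\rm(i)]
\item Each inner node branches on ``$y(G)\le c$ or $y(G)\ge c+1$'' for some
$G\subseteq[\ell]$ and $c\in\{0,\dots,D\}$.
\item Each leaf carries an integer matrix $U$ with $O(\kappa^2)$ rows, whose
entries are $O(\kappa^2)(1+\max_j\|p^j\|_\infty)$ in absolute value.
\item If a real vector $y\ge0$ satisfies the inequalities on the path to a leaf,
and $Uy$ is integral for the matrix of that leaf, then
\[
 \pi\Bigl(\sum_jp^jy_j\Bigr)\le\sum_j\pi_jy_j+J\tau .
\]
\end{enumerate}
\end{theorem}

On a first reading one may take $\tau=0$. For integers $i\ge0$ put
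$\E_i=\epi(\pi-i\tau)\subseteq\R^{k+1}$, and let
\[
 \Lambda=\Z^k\times\{0\},\qquad g_j=(p^j,\pi_j),\qquad
 \gamma(y)=\sum_jy_jg_j,\qquad n_0=\lfloor\log N\rfloor+1 .
\]
The sets $\E_i$ increase with $i$ and satisfy $\E_i+\E_{i'}\subseteq\E_{i+i'}$.
The set $\E_0$ contains $\Lambda$ and all $g_j$. Property~(iii) says that
$\gamma(y)\in\E_J$. We regard $W\in\Z^\ell_+$ as a multiset of size
$|W|=\sum_jW_j$, and write $e_j$ for the unit vectors. A vector
$\lambda\in\Lambda$ is \emph{short} if
$\|\lambda\|_\infty\le1+n_0\max_j\|p^j\|_\infty$.

The proof has two halves. We show that the integrality of a few forms gives the
desired conclusion once a few columns are added to $y$
(Lemma~\ref{lem:round}). We then let the tree find, inside $y$, a small multiset
from which those columns can be subtracted again.

\subsection{Collisions of subset sums}

\begin{lemma}\label{lem:collision}
Let $j_1,\dots,j_{n_0}\in[\ell]$, and write $g(Z)=\sum_{i\in Z}g_{j_i}$ for
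$Z\subseteq[n_0]$. There are $Z,Z'\subseteq[n_0]$ with $Z\not\subseteq Z'$ and a
short $\lambda\in\Lambda$ such that the segment $[\,g(Z),\,g(Z')+\lambda\,]$ lies
in $\E_1$.
\end{lemma}

\begin{proof}
Each $g(Z)$ lies in $\E_0$. Translate it by an element of $\Lambda$ to a point
above the unit cube. As $2^{n_0}>N$, the translates for two distinct sets lie in
the same convex set of Definition~\ref{def:pieces}. Name the two sets so that
$Z\not\subseteq Z'$, and translate the segment between the two points so that it
starts at $g(Z)$. The first $k$ coordinates of $g(Z)-g(Z')-\lambda$ lie in
$[-1,1]$, so $\lambda$ is short.
\end{proof}

\begin{definition}
Let $W\in\Z^\ell_+$ and $j\in[\ell]$.
\begin{enumerate}[\rm(a)]
\item $W$ \emph{expresses} $j$ if there are multisets $\alpha,\beta\le W$ and a
short $\lambda\in\Lambda$ with
$[\,g_j+\gamma(\alpha),\,\gamma(\beta)+\lambda\,]\subseteq\E_1$.
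\item $W$ \emph{pays for} $j$ if $\gamma(W)-g_j\in\E_{k+1}$.
\end{enumerate}
\end{definition}

Both relations are \emph{monotone}: they persist when $W$ is enlarged. We say that
a monotone relation $W\vdash j$ has \emph{rank at most $b$} if every multiset $W$
of size $b$ contains an element $j$ with $W-e_j\vdash j$.

\begin{lemma}\label{lem:rank}
The relation ``expresses'' has rank at most $n_0$. The relation ``pays for'' has
rank at most $(k+2)n_0$.
\end{lemma}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:collision} to a list of the elements of
$W$. Let $j$ be the element at a position in $Z\setminus Z'$, let $\alpha$ be given
by the other positions in $Z$, and let $\beta$ be given by $Z'$.

For the second claim, divide $W$ into blocks $W^0,\dots,W^{k+1}$ of size $n_0$.
Apply Lemma~\ref{lem:collision} to the block $W^i$ and put
$\delta_i=g(Z)-g(Z')-\lambda$. For $0\le\mu\le1$,
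\begin{align*}
 \gamma(W^i)+\mu\delta_i
   &=g([n_0]\setminus Z')-\lambda+\bigl(g(Z')+\lambda+\mu\delta_i\bigr),\\
 \gamma(W^i)-\mu\delta_i
   &=g([n_0]\setminus Z)+\bigl(g(Z)-\mu\delta_i\bigr).
\end{align*}
In both lines the last term lies on the segment of Lemma~\ref{lem:collision}.
Hence $\gamma(W^i)+\mu\delta_i\in\E_1$ whenever $|\mu|\le1$.

The $k+2$ vectors $\delta_i\in\R^{k+1}$ are linearly dependent. Dividing a
dependence by a coefficient of largest absolute value and renumbering, we get
$\delta_0+\sum_{i\ge1}\mu_i\delta_i=0$ with $|\mu_i|\le1$. With $Z,Z',\lambda$ now
referring to the block $W^0$, this gives
\[
 \gamma(W)=g([n_0]\setminus Z')+g(Z)-\lambda
   +\sum_{i=1}^{k+1}\bigl(\gamma(W^i)+\mu_i\delta_i\bigr).
\]
Let $j$ be the element at a position in $Z\setminus Z'$. Then $g_j$ is a summand of
each of the first two terms. Therefore $\gamma(W)-2g_j\in\E_{k+1}$, which says that
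$W-e_j$ pays for $j$.
\end{proof}

\begin{lemma}[Sampling lemma; cf.\ \cite{Cl,GW}]\label{lem:sample}
Let $\vdash$ be monotone of rank at most $b$, and let $j_0,j_1,\dots,j_{2b}$ be
independent uniform elements of a nonempty set $A\subseteq[\ell]$. Then
$e_{j_1}+\dots+e_{j_{2b}}\vdash j_0$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Call a position $i$ exceptional if $\sum_{i'\ne i}e_{j_{i'}}\vdash j_i$ fails.
There are fewer than $b$ exceptional positions, since $b$ of them would form a
multiset that contradicts the rank bound, by monotonicity. By symmetry, position
$0$ is exceptional with probability less than $b/(2b+1)$.
\end{proof}

\subsection{Rounding with a few added columns}

Put
\[
 n_1=2n_0(\lfloor\log\ell\rfloor+1),\qquad n_2=n_1+2k+1,\qquad T=n_1n_2 .
\]
Thus $n_1,n_2=O(\kappa^2)$ and $T=O(\kappa^4)$.

\begin{lemma}\label{lem:round}
For every $V\subseteq[\ell]$ there is a matrix $U$ as in
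Theorem~\ref{thm:structure}\,(ii) with the following property. If a real vector
$x\ge0$ is supported on $V$ and $Ux$ is integral, then
$\gamma(x)+\gamma(\nu)\in\E_{n_2}$ for some multiset $\nu$ supported on $V$ with
$|\nu|\le T$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:rank} and~\ref{lem:sample}, some multiset of $2n_0$ elements of
$V$ expresses at least half of $V$. Repeating this with the remaining elements, we
obtain a multiset $B$ supported on $V$, with $|B|\le n_1$, that expresses every
$j\in V$. Let $\alpha^j,\beta^j\le B$ and $\lambda^j$ be the witnesses, and define
\[
 Ux=\Bigl(\ \sum_{j\in V}x_j(\beta^j-\alpha^j),\ \ \sum_{j\in V}x_j\lambda^j\Bigr).
\]
After zero rows are deleted, $U$ has at most $n_1+k$ rows, and its entries obey the
stated bound.

Let $x$ be as in the statement. By Carath\'eodory's theorem for cones, we may assume
that $x$ has at most $n_2$ nonzero entries, without changing $Ux$ or $\gamma(x)$.
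Write $x=\lfloor x\rfloor+\varphi$ and let $F$ be the support of $\varphi$. Then
$U\varphi$ is integral. It follows that
\[
 \nu=\sum_{j\in F}\bigl(\varphi_j\alpha^j+(1-\varphi_j)\beta^j\bigr)
 \qquad\text{and}\qquad
 \lambda=\sum_{j\in F}(1-\varphi_j)\lambda^j
\]
are integral. So $\lambda\in\Lambda$, and $\nu$ is a multiset supported on $V$ with
$|\nu|\le n_1|F|\le T$. For each $j\in F$ the point
$\varphi_j(g_j+\gamma(\alpha^j))+(1-\varphi_j)(\gamma(\beta^j)+\lambda^j)$ lies in
$\E_1$. The sum of these points is $\gamma(\varphi)+\gamma(\nu)+\lambda$, which
therefore lies in $\E_{n_2}$. Now add $\gamma(\lfloor x\rfloor)-\lambda\in\E_0$.
\end{proof}

\subsection{Construction of the tree}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We describe the tree as a procedure that asks questions about $y$. It maintains a
multiset $W$ and a set $V$, initially $0$ and $[\ell]$, such that every real
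$y\ge0$ that satisfies the inequalities chosen so far has
\begin{equation}\label{eq:invariant}
 y\ge W,\qquad y_j=W_j\quad\text{for } j\notin V .
\end{equation}

\smallskip\noindent\emph{Step 1. Probing a set.}
To \emph{probe} a nonempty set $G\subseteq V$, branch on $y(G)\le W(G)$ or
$y(G)\ge W(G)+1$. In the first case the probe \emph{fails}: we have $y_j=W_j$ on
$G$, and we delete $G$ from $V$. In the second case, divide $G$ into halves $G'$
and $G''$ and branch on $y(G')\le W(G')$ or $y(G')\ge W(G')+1$. The former implies
$y(G'')\ge W(G'')+1$. Continuing with $G''$ or $G'$, respectively, we reach an
element $j\in G$ with $y_j\ge W_j+1$. We replace $W$ by $W+e_j$ and say that the
probe \emph{finds} $j$. A probe preserves \eqref{eq:invariant} and uses at most
$1+\lceil\log\ell\rceil$ branchings.

\smallskip\noindent\emph{Step 2. A phase.}
Let $b=(k+2)n_0$ and let $A\subseteq V$ be nonempty. For a multiset $X$ on $A$ with
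$|X|\le2b$, let $P(X)$ be the probability that $X$, completed to size $2b$ by
independent uniform elements of $A$, pays for a further uniform element of $A$. By
Lemmas~\ref{lem:rank} and~\ref{lem:sample}, $P(0)\ge\frac12$. If $|X|<2b$, then
$P(X)$ is the average of the numbers $P(X+e_j)\in[0,1]$ over $j\in A$. Consequently
\[
 G(X)=\bigl\{j\in A: P(X+e_j)\ge P(X)-\tfrac1{8b}\bigr\}
\]
has at least $|A|/(8b)$ elements.

A \emph{phase} starts with $X=0$ and repeatedly probes $G(X)$, adding the element
found to $X$. If a probe fails, we delete $G(X)$ from $A$ as well as from $V$, and
the phase ends. Otherwise we reach $|X|=2b$ with $P(X)\ge\frac14$. Then $X$ pays for
at least a quarter of $A$. We delete these elements from $A$, but not from $V$, and
the phase ends. In either case $A$ loses at least a $1/(8b)$ fraction of its
elements, and $A\subseteq V$ still holds.

\smallskip\noindent\emph{Step 3. The rounds.}
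A \emph{round} sets $A=V$ and runs phases until $A$ is empty. This takes at most
$8b\ln\ell+1$ phases. By monotonicity, the multiset of elements found during the
round pays for every $j$ that is still in $V$. The procedure runs $T$ rounds. Its
depth is at most
\[
 D=T\cdot\lceil8b\ln\ell+1\rceil\cdot2b\cdot(1+\lceil\log\ell\rceil)=O(\kappa^{10}),
\]
and every threshold satisfies $0\le W(G)\le|W|\le D$. This proves (i).

\smallskip\noindent\emph{Step 4. The leaves.}
At a leaf we have $W=W^1+\dots+W^T$, where $W^i$ was found in round $i$ and pays for
every element of the final set $V$. Let $U$ be the matrix of Lemma~\ref{lem:round}
for this $V$, and let $y$ be as in (iii). By \eqref{eq:invariant}, the lemma applies
to $x=y-W$. It gives $j_1,\dots,j_{T'}\in V$ with $T'\le T$ and
$\gamma(x)+g_{j_1}+\dots+g_{j_{T'}}\in\E_{n_2}$. Therefore
\[
 \gamma(y)=\Bigl(\gamma(x)+\sum_{i\le T'}g_{j_i}\Bigr)
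 +\sum_{i\le T'}\bigl(\gamma(W^i)-g_{j_i}\bigr)+\sum_{i>T'}\gamma(W^i)\ \in\ \E_J ,
\]
where $J=n_2+(k+1)T=O(\kappa^5)$.
\end{proof}

\section{The cost of removing a polyhedron by split cuts}\label{s:cost}

\begin{definition}
A polyhedron $K\subseteq\R^n$ has $\cost(K)\le C$ if the following holds for every
polyhedron $Q$ and every affine function $\theta$. If
\begin{equation}\label{eq:cap}
 \theta\ge0\ \text{ on } Q\qquad\text{and}\qquad Q\cap\{\theta<1\}\subseteq K,
\end{equation}
then $\theta\ge\frac12$ can be derived from $Q$ with $C$ split cuts.
\end{definition}

The cost does not increase when $K$ shrinks. If $K$ lies in a split set, then
$\cost(K)\le1$, because $\theta\ge1$ is then a split cut. Once $\theta\ge\mu$ has
been derived for some $\mu\in[0,1)$, condition \eqref{eq:cap} holds for the new
polyhedron and the function $(\theta-\mu)/(1-\mu)$. We call this
\emph{rescaling}. In particular, if $\cost(K)\le C$ and \eqref{eq:cap} holds, then
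\begin{equation}\label{eq:iterate}
 \theta\ge1-2^{-i}\ \text{ can be derived with $iC$ split cuts.}
\end{equation}

\subsection{Overlapping case distinctions}

\begin{lemma}[Gluing lemma]\label{lem:glue}
Let $v$ be an affine function and $a$ a positive integer with $v\ge-a$ on $K$. If
$K\cap\{v\le1\}$ and $K\cap\{v\ge0\}$ have cost at most $C$, then
$\cost(K)\le96aC$.
\end{lemma}

\begin{proof}
Let $Q$ and $\theta$ satisfy \eqref{eq:cap}. It suffices to derive
$\theta\ge\frac14$ with $32aC$ cuts, since three applications with rescaling give
$\theta\ge1-(3/4)^3>\frac12$.

If $v\ge0$ on $Q\cap\{\theta<\frac12\}$, apply the hypothesis on $K\cap\{v\ge0\}$
to the function $2\theta$. Otherwise there is $x^0\in Q$ with
$\theta(x^0)<\frac12$ and $v(x^0)<0$. We claim that
\[
 v\ge-a-2a\theta\quad\text{on }Q .
\]
This is clear where $\theta<1$. If $x\in Q$ has $\theta(x)\ge1$, put
$\mu=1/(2\theta(x))$ and $x'=(1-\mu)x^0+\mu x$. Then $\theta(x')<1$, so
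$-a\le v(x')\le\mu v(x)$, and the claim follows.

Put $\lambda=1/(8a)$ and $\theta'=\theta+\lambda(v-\frac12)$. By the claim,
\begin{equation}\label{eq:tilt}
 \theta'\ge\tfrac34\theta-\tfrac3{16}\quad\text{on }Q .
\end{equation}
Suppose that $\theta\ge\beta$ and $\theta'\ge\beta$ hold on the current polyhedron
$Q'\subseteq Q$, where $\beta\le\frac14$. At the start this is true for
$\beta=-\frac14$. Note that $\beta+\lambda/2\le\frac5{16}$.
\begin{itemize}
\item A point of $Q'$ with $\theta<\beta+\lambda/2$ lies in $K$. It has
$\theta'-\theta>-\lambda/2$, that is, $v>0$.
\item A point of $Q'$ with $\theta'<\beta+\lambda/2$ has $\theta<\frac23$ by
\eqref{eq:tilt}, so it lies in $K$. It has $\theta'-\theta<\lambda/2$, that is,
$v<1$.
\end{itemize}
So the two hypotheses apply to $2(\theta-\beta)/\lambda$ and
$2(\theta'-\beta)/\lambda$. With $2C$ cuts we raise both lower bounds from $\beta$
to $\beta+\lambda/4$. After $16a$ such steps we reach $\beta=\frac14$.
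\end{proof}

The lemma needs no upper bound on $v$. This is what makes part (b) of the next
statement possible.

\begin{lemma}[Localization]\label{lem:local}
Let $v$ be an affine function.
\begin{enumerate}[\rm(a)]
\item Suppose that the values of $v$ on $K$ lie in an interval of length
$\Delta\ge\rho>0$, and that $K\cap\{\xi\le v\le\xi+\rho\}$ has cost at most $C$ for
every $\xi\in\Q$. Then $\cost(K)\le(2\Delta/\rho)^{12}C$.
\item Suppose that $1\le v\le2^B$ on $K$ for a positive integer $B$, and that
$K\cap\{\xi\le v\le4\xi\}$ has cost at most $C$ for every rational $\xi>0$. Then
$\cost(K)\le(2B)^7C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $0\le v\le\Delta$, apply Lemma~\ref{lem:glue} to $3v/\Delta-1$ with $a=1$.
At the price of a factor $96\le(3/2)^{12}$, this replaces the interval by two
intervals of length $2\Delta/3$. Repeat until the length is at most $\rho$.

(b) We show by induction on $i$ that $K\cap\{\xi\le v\le2^{2^i+1}\xi\}$ has cost at
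most $96^iC$ for all $\xi>0$. The case $i=0$ is the hypothesis. For $i\ge1$, put
$\xi'=2^{2^{i-1}}\xi$ and apply Lemma~\ref{lem:glue} to $v/\xi'-1$ with $a=1$. The
two resulting ranges are $[\xi,2^{2^{i-1}+1}\xi]$ and $[\xi',2^{2^{i-1}+1}\xi']$.
Finally take $\xi=1$ and $i=\lceil\log B\rceil$.
\end{proof}

\subsection{Lattice-free sets with a margin}

\begin{theorem}\label{thm:lattice}
Let $u$ be a vector of $r\ge1$ integer forms, let $0<\eta\le\frac12$, and let $K$ be
a polyhedron such that every point of $u(K)$ has distance greater than $\eta$ from
$\Z^r$. Then
\[
 \cost(K)\le(2r)^{O(r)}\bigl(\log(1/\eta)\bigr)^7 .
\]
\end{theorem}

\begin{proof}
We work in $\R^r$ and write $\cost(X)$ for $\cost(u^{-1}(X))$.
Lemmas~\ref{lem:glue} and~\ref{lem:local} apply to this notion, and the preimage of
a split set of $\R^r$ is a split set. Let $\omega$ be as in Theorem~\ref{thm:flat},
and put $\rho=1/(4r)$ and $H=2^r\omega/\eta$. We write $\lfloor\cdot\rceil$ for a
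nearest integer.

Call a polyhedron $X\subseteq u(K)$ \emph{$i$-pinned} if there are functions
$z_j(x)=b_j\cdot x-c_j$ for $1\le j\le i$ such that
\[
 b_1,\dots,b_i\text{ extend to a basis of }\Z^r,\qquad c_j\in\Z,\qquad
 \|b_j\|_1\le2^j\omega/\eta,\qquad |z_j|\le\rho\text{ on }X .
\]
The set $u(K)$ is $0$-pinned. Given these functions, let
$A=\{z_1=\dots=z_i=0\}$, and call $X$ \emph{far} if each of its points has distance
at least $\eta/2$ from $A$.

\smallskip\noindent\emph{Step 1. Far sets.}
Let $B=\lceil\log(2(rH)^r/\eta)\rceil$. We show that a far set $X$ has cost at most
$C_0=(2B)^7$. We may assume $X\ne\emptyset$, so that $i\ge1$. By linear programming
duality there is an affine function $v$ that vanishes on $A$, has
$\|\nabla v\|_1=1$, and satisfies $v\ge\eta/2$ on $X$. Write $v=\sum_j\mu_jz_j$.
Cramer's rule gives $|\mu_j|\le(rH)^r$, and so $1\le2v/\eta\le2^B$ on $X$.

On $X\cap\{\xi\le v\le4\xi\}$, the integer form
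$\sum_j\lfloor\mu_j/(5\xi)\rceil z_j$ differs by at most $r\rho/2=\frac18$ from
$v/(5\xi)\in[\frac15,\frac45]$. Its values thus lie strictly between $0$ and $1$,
so this set has cost at most $1$. Now apply Lemma~\ref{lem:local}\,(b) to
$2v/\eta$.

\smallskip\noindent\emph{Step 2. A new direction.}
Let $X$ be $i$-pinned and not far. Then there is a \emph{close pair}, by which we
mean points $x\in X$ and $x'\in A$ at distance less than $\eta/2$. We have $i<r$,
since for $i=r$ the set $A$ is a single integer point. The polyhedron
$X^+=X+[-\eta,\eta]^r$ contains no integer point. For every close pair it contains
the cube of radius $\eta/2$ around $x'$.

Completing $b_1,\dots,b_i$ to a basis identifies $A\cap\Z^r$ with $\Z^{r-i}$.
Theorem~\ref{thm:flat}, applied to $X^+\cap A$, gives a vector $b$ such that
$b_1,\dots,b_i,b$ extend to a basis, and a number $\beta$ such that the linear
function with gradient $b$ takes values in $[\beta-\omega,\beta]$ on $X^+\cap A$.
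By linear programming duality there are multipliers $\mu_j$ such that
\[
 v(\xi):=b\cdot\xi+\sum_{j\le i}\mu_jz_j(\xi)\le\beta
 \qquad\text{for all }\xi\in X^+ .
\]
For a close pair we have $v(x')\ge\beta-\omega$, and $v\le\beta$ on the cube around
$x'$. Hence $\|\nabla v\|_1\le2\omega/\eta$ and $v(x)>\beta-2\omega$. It follows
that $X\cap\{v\le\beta-2\omega\}$ is far. Lemma~\ref{lem:glue}, applied to
$\beta-2\omega-v$ with $a=2\omega$, gives
\[
 \cost(X)\le192\,\omega\max\{C_0,\cost(X')\},\qquad
 X'=X\cap\{v\ge\beta-2\omega-1\}.
\]

\smallskip\noindent\emph{Step 3. Pinning the new direction.}
Put $b_{i+1}=b+\sum_{j\le i}\lfloor\mu_j\rceil b_j$. Then $b_1,\dots,b_{i+1}$
extend to a basis, and
\[
 \|b_{i+1}\|_1\le\|\nabla v\|_1+\tfrac12\sum_{j\le i}\|b_j\|_1
 \le2^{i+1}\omega/\eta .
\]
On $X'$, the function $b_{i+1}\cdot x$ differs from $v(x)$ by a constant plus an
error of at most $\frac18$. Its values on $X'$ therefore lie in an interval of
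length $2\omega+2$. Consider the part of $X'$ on which they lie in a given closed
interval of length $\rho$. If this interval contains no integer, the part lies in a
split set. Otherwise it is $(i+1)$-pinned.

Let $C^{(i)}$ be the supremum of the costs of $i$-pinned sets. Steps 1 and 2 and
Lemma~\ref{lem:local}\,(a) give
\[
 C^{(r)}\le C_0,\qquad C^{(i)}\le(2r)^{O(1)}\max\{C_0,C^{(i+1)}\}\quad(i<r).
\]
Since $B=O(r^2\log(1/\eta))$, the theorem follows.
\end{proof}

\section{The simulation theorems}\label{s:simulation}

\subsection{One cut}

The following version tolerates small errors in the rows, so that it can be applied
repeatedly.

\begin{theorem}\label{thm:robust}
Let the coefficients of \eqref{eq:cut} be generated by a group function with $N$
pieces up to $\tau$. Let $J$ be as in Theorem~\ref{thm:structure}, and suppose that
$J\tau\le\frac12$. There is an integer $M=2^{(L+\kappa)^{O(1)}}$ with the following
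property. If $0<\varepsilon\le\frac12$ and \eqref{eq:rows} holds up to
$\varepsilon/M$ on a polyhedron $Q$, then $t\ge1-J\tau-\varepsilon$ can be derived
from $Q$ with $2^{O(\kappa^{11})}(L+\log(1/\varepsilon))^{O(1)}$ split cuts.
\end{theorem}

\begin{proof}
Put $\beta=1-J\tau$. Take the tree of Theorem~\ref{thm:structure} and \emph{relax}
each branching to the overlapping pair
\[
 y(G)\le c+\tfrac23\qquad\text{or}\qquad y(G)\ge c+\tfrac13 .
\]

\smallskip\noindent\emph{Step 1. The leaves.}
For a leaf, let $u$ consist of $w$, of $Uy$, and of the forms $y(G)$ on the path to
the leaf. These are $r=O(\kappa^{10})$ integer forms. Suppose that a real vector
$(w,s,y)$ satisfies \eqref{eq:rows} and the relaxed inequalities of the path, and
that $u$ is integral there. Then it also satisfies the original inequalities of the
path, and Theorem~\ref{thm:structure} gives
\[
 1\le\pi(f+w)\le\sum_i\pi(s_ir^i)+\pi\Bigl(\sum_jp^jy_j\Bigr)\le t+J\tau .
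\]
So Lemma~\ref{lem:stable} applies in the space of the variables $(w,s,y)$, where the
data have encoding length $(L+\kappa)^{O(1)}$. Let $M_0=2^{(L+\kappa)^{O(1)}}$ be an
integer that serves in that lemma for all leaves and is at least
$\ell+\sum_i\psi_i+\sum_j\pi_j$. Put $M=3M_0$ and $\eta=\varepsilon/M$.

Let $K\subseteq\R^n$ be the set of points at which \eqref{eq:rows} holds up to
$\eta$ and $t\le\beta-2\varepsilon/3$. To each node of the tree attach the subset of
$K$ defined by the relaxed inequalities on its path. On the set attached to a leaf,
$u$ has distance greater than $\eta$ from $\Z^r$, since otherwise
Lemma~\ref{lem:stable} would give $t\ge\beta-\varepsilon/3$. By
Theorem~\ref{thm:lattice}, this set has cost at most
$(2r)^{O(r)}(\log(1/\eta))^7$.

\smallskip\noindent\emph{Step 2. The inner nodes.}
At an inner node put $v=3(y(G)-c)-1$. Its children are given by $v\le1$ and
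$v\ge0$. On $K$ we have $y(G)\ge-\ell\eta\ge-1$, so $v\ge-3D-4$. Applying
Lemma~\ref{lem:glue} from the leaves to the root, we obtain
\[
 \cost(K)\le\bigl(96(3D+4)\bigr)^D\,2^{O(\kappa^{10}\log\kappa)}
 \bigl(\log(1/\eta)\bigr)^7
 \le2^{O(\kappa^{11})}\bigl(L+\log(1/\varepsilon)\bigr)^{O(1)} .
\]

\smallskip\noindent\emph{Step 3. Iteration.}
The coefficients $\psi_i,\pi_j$ are nonnegative, so $t\ge-M_0\eta\ge-1$ on $Q$.
Hence \eqref{eq:cap} holds for $\theta=(t+1)/(\beta+1-2\varepsilon/3)$, whose
denominator lies in $[1,2]$. Now \eqref{eq:iterate} with
$i=\lceil\log(6/\varepsilon)\rceil$ gives
$t\ge\beta-2\varepsilon/3-2^{1-i}\ge\beta-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first claim is the case $\tau=0$ of Theorem~\ref{thm:robust}. If $m=0$, then
$qt$ is an integer form for some positive integer $q\le2^L$. Derive
$t\ge1-1/(2q)$. After this, $qt\ge q$ is a split cut.
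\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
Let $R=\lceil2k\ell\Gamma/\varepsilon\rceil\ge4$ and $\tau=R^{-c}$, where $c$ is a
large integer constant. Divide $[0,1]^k$ into $N=R^{(c+1)k}$ equal cubes $F$. On each
of them $\pi$ varies by at most $\tau$. The convex sets $F\times[\min_F\pi,\infty)$
show that $\pi$ has $N$ pieces up to $\tau$. Here $\kappa=O(ck\log R)$, so
$J\tau=O(c^5R^{10-c})$. For $c$ large enough this is at most
$1/R\le\varepsilon/2$. Apply Theorem~\ref{thm:robust} with $\varepsilon/2$ in place
of $\varepsilon$.
\end{proof}

\subsection{Sequences of cuts}

\begin{proof}[Proof of Theorem~\ref{thm:proofs}]
Let $Q_0\supseteq\dots\supseteq Q_e$ be the proof, and let $t_i\ge1$ be its $i$th
cut. The number $e$, and the parameters $\ell$ and $L$ of each step, are at most
$\Sigma$. Choose an integer $M=2^{(\Sigma+\bar\kappa)^{O(1)}}$ that is at least as
large as the constant of Theorem~\ref{thm:robust} for every step. By
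Lemma~\ref{lem:stable} with $r=0$, we can also arrange the following for all
$\eta\le1/M$. If the inequalities of $Q_{i-1}$ hold up to $\eta$, then the system
\eqref{eq:rows} of step $i$ holds up to $M\eta$. If the inequalities of $Q_e$ hold
up to $\eta$, then $h\ge-M\eta$.

Put $\eta_i=\varepsilon M^{2(i-e)-1}$. Suppose that we have derived all inequalities
of $Q_{i-1}$ up to $\eta_{i-1}$. Then the rows of step $i$ hold up to
$M\eta_{i-1}=\eta_i/M$, and Theorem~\ref{thm:robust} derives $t_i\ge1-\eta_i$. By
induction we arrive at $h\ge-M\eta_e=-\varepsilon$. Since
$\log(1/\eta_i)\le(\Sigma+\bar\kappa)^{O(1)}+\log(1/\varepsilon)$ and
$\Sigma\le2^{\bar\kappa}$, the total number of cuts is as claimed.

If $h$ involves no continuous variable, then $qh$ is an integer form for some
positive integer $q\le2^\Sigma$. Take $\varepsilon=1/(2q)$ and finish with the split
cut $qh\ge0$.
\end{proof}

\section{Lower bounds and limits of the simulation}\label{s:limits}

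\subsection{The loss in the right-hand side}

One cannot take $\varepsilon=0$ in Theorem~\ref{thm:main} in general. The two-row
intersection cut from the triangle with vertices $(0,0)$, $(2,0)$, $(0,2)$, with
three continuous rays pointing to these vertices, has infinite split rank
\cite{CKS,DL}. If $\psi$ is the corresponding gauge function, then this is a group
cut generated by $\pi(x)=\min_{z\in\Z^2}\psi(x+z)$, which is piecewise linear.

\subsection{Lower bounds for group-cut proofs}

Theorem~\ref{thm:proofs} transfers lower bounds from split cuts to group cuts. We use
the following result, which concerns systems asserting that a graph has both a large
clique and a coloring with fewer colors.

\begin{theorem}[Dash \cite{Da}, using Pudl\'ak \cite{Pu}]\label{thm:dash}
There are a constant $c>0$ and, for infinitely many $n$, a polytope
$Q^n\subseteq[0,1]^n$ of encoding length polynomial in $n$ that contains no integer
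point and whose infeasibility cannot be derived with fewer than $2^{n^c}$ split cuts.
\end{theorem}

\begin{corollary}\label{cor:lower}
If a group-cut proof of the infeasibility of $Q^n$ has size $\Sigma$, and uses at
most $k$ rows and $N$ pieces per cut, then $k+\log(N\Sigma)=\Omega(n^{c/11})$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:proofs} and~\ref{thm:dash} give
$2^{O(\bar\kappa^{11})}\ge2^{n^c}$.
\end{proof}

\subsection{The dependence on the number of pieces}

The parameter $N$ cannot be omitted from these statements, even for one row. This
follows from the classical aggregation of equations.

\begin{proposition}\label{prop:onecut}
Let $Q=\{x\in[0,1]^n:Ax\le b\}$ have integer data and no integer point. Then $Q$ has
a group-cut proof of infeasibility of polynomial size that consists of one
single-row cut with $m=0$. This cut is generated by a continuous piecewise linear
minimal function for which $\log N$ is polynomial in the encoding length of $Q$.
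\end{proposition}

\begin{proof}
Let $y\in\R^\ell$ be the vector of slacks of all constraints, including the bounds.
Since $x$ is a subvector of $y$, the definitions of the slacks form a system $Ey=d$
of $\ell$ equations with integer data. It has no solution in $\Z^\ell_+$. Choose a
positive integer $H$ with $\sum_jy_j\le H$ on $Q$. Choose an integer $M$ with
$\|Ey-d\|_\infty<M$ for all $y\in\Z^\ell_+$ with $|y|\le H$. Both can be taken of
polynomial encoding length.

Put $q=M^\ell$. Multiply the $i$th equation by $M^{i-1}/q$ and add, to obtain a row
$\sum_jp^jy_j=f$. If $y\in\Z^\ell_+$ with $|y|\le H$ satisfied this row modulo~$1$,
then successive reduction modulo $M$ would give $Ey=d$, which is impossible. Hence
the function
\[
 \xi\mapsto\min\Bigl(\{1\}\cup
 \Bigl\{\tfrac{|y|}{H+1}: y\in\Z^\ell_+,\ \sum_jp^jy_j\equiv\xi \bmod 1\Bigr\}\Bigr)
\]
on $\frac1q\Z$ takes the value $1$ at $f$. It is periodic and subadditive, so it is
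valid for the finite group problem, and it is at most $1/(H+1)$ at each $p^j$. Take a
minimal valid function below it, and let $\pi$ be its linear interpolation. Then
$\pi$ is minimal for the infinite group problem \cite{GJ},
\cite[section~8.2]{BHK}, and has $q$ pieces. It generates the group cut
$\sum_jy_j/(H+1)\ge1$, which no point of $Q$ satisfies.
\end{proof}

For $Q^n$, the cut of Proposition~\ref{prop:onecut} has $\kappa$ and $L$ polynomial
in $n$. By Theorem~\ref{thm:dash}, there is therefore a constant $\delta>0$ such that
Theorem~\ref{thm:main} becomes false when $\kappa^{11}$ is replaced by
$\kappa^{\delta}$. This leaves room for a polynomial bound.

\begin{openquestion}
For fixed $k$, can $t\ge1-\varepsilon$ be derived with a number of split cuts that is
polynomial in $N$, $L$ and $\log(1/\varepsilon)$?
\end{openquestion}

\begin{openquestion}
Does Theorem~\ref{thm:main} remain true if the GMI cuts must be taken from rows of
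simplex tableaux?
\end{openquestion}

\end{document}
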